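\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\pointspace}{\mathcal{P}}
\newcommand{\hypspace}{\mathcal{H}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Asym}{\mathcal{A}}
\newcommand{\koper}{\mathbf{T}}
\newcommand{\cov}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Spectral Limits of Symmetrizing and Anti-Symmetrizing Kronecker Pairwise Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetrizing or anti-symmetrizing a Kronecker pairwise kernel lowers its effective dimension. We ask how large the reduction can be when the pairs follow an arbitrary distribution. Given any bound on the spectrum of the symmetrized kernel, we determine the largest possible effective dimension of the original kernel up to an absolute constant. We also solve the anti-symmetric problem when the two objects of a pair are not nearly parallel in the feature space. Under geometric eigenvalue decay, symmetrization can reduce the effective dimension to its square root and no further. In regression, either symmetry can improve the minimax rate from $n^{-1/(3-2\alpha)}$ to $n^{-\alpha}$, where $1/2<\alpha<1$, and these exponents are extremal. The method also extends Brouwer's inequality for Laplacian eigenvalues, in an asymptotically sharp form, from graphs to Kronecker kernels.
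\end{abstract}

\section{Introduction}

A standard way to learn a relation between two objects is to use the Kronecker product of a base kernel with itself. If the relation is an interaction, the order of the objects is irrelevant and the kernel is symmetrized \citep{benhur}. If it is a preference, exchanging the objects reverses its sign and the kernel is anti-symmetrized \citep{pahikkala2010}. The statistical benefit can be measured by the effective dimension, which controls the variance of kernel ridge regression \citep{caponnetto}. \citet{pahikkala2015} compared the integral operators of these kernels and showed that neither operation increases the effective dimension. This suggests the converse question: \emph{how much of the effective dimension can the two operations remove?}

In homogeneous settings the gain is a constant factor. If the two objects are independent and identically distributed, the eigenvalues of the Kronecker kernel are indexed by ordered pairs and those of its symmetrization by unordered pairs (see e.g.\ \citet{weimar}), so symmetrization saves at most a factor of two. For the uniform measure on a sphere or a compact manifold, \citet{bietti} and \citet{tahmasebi} showed that invariance under a finite group effectively multiplies the sample size by the order of the group. The exponent of the learning rate does not change. However, the pairs that are measured in an experiment or compared by a user are seldom formed independently, and these results do not cover them.

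For arbitrary pairs, the closest result we know comes from quantum information theory. \citet{cariello} compared the ranks of the symmetric and anti-symmetric parts of a separable state. In our language, his inequalities imply that the rank of the anti-symmetric Kronecker kernel is at most the square of the rank of the symmetric one, and his examples exhibit a quadratic gap. Rank bounds say nothing about kernels of infinite rank, and they do not control the sizes of the eigenvalues, on which learning rates depend.

We answer the question for all base kernels and all distributions of pairs. Our results are the following:
\begin{itemize}
\item A dimension-free inequality bounds the whole spectrum of the anti-symmetric kernel by that of the symmetric kernel (Theorem~\ref{thm:compare}).
\item For every prescribed spectral bound, we determine the largest gain from symmetrization and from anti-symmetrization up to constant factors (Theorems~\ref{thm:sym} and~\ref{thm:asym}). The two extremal functions are different.
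\item A symmetry group of order two can change the exponent of the minimax rate. We find the largest possible change, including the logarithmic factor (Theorem~\ref{thm:rates}).
\item Brouwer's inequality for graph Laplacians, recently proved by \citet{kothari}, can be read as a comparison of the same two spectra. Up to a lower-order term, it holds for every Kronecker kernel on orthogonal pairs (Theorem~\ref{thm:brouwer}).
\end{itemize}

\section{Preliminaries}

All kernels are real, continuous and positive semidefinite on a compact metric space, so that they have continuous feature maps into $\ell^2$. The inputs are drawn from a Borel probability measure $\mu$. We identify the tensor $x\otimes y$ with the operator $xy^{\top}$. Norms and inner products of operators are the Hilbert--Schmidt ones unless stated otherwise, and $\preceq$ is the positive semidefinite order. We write $s_+=\max(s,0)$, and $f\asymp g$ if $f/g$ stays between two positive constants.

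\begin{definition}[Integral and covariance operators]
The integral operator of a kernel $L$ acts on $L^2(\mu)$ by $\koper_Lh=\int L(\cdot,x)h(x)\,d\mu(x)$. Its eigenvalues are denoted by $\lambda_1^L\geq\lambda_2^L\geq\cdots$, padded with zeros if necessary. The (uncentered) covariance operator of a bounded random vector $X$ is $\cov(X)=\E[X\otimes X]$.
\end{definition}

If $\Phi$ is a feature map of $L$ and $x$ has law $\mu$, then $\koper_L$ and $\cov(\Phi(x))$ have the same nonzero eigenvalues. We use this fact without further comment.

\begin{definition}[Majorization]
Let $\mathbf r$ and $\mathbf s$ be nonnegative, nonincreasing and summable sequences. Then $\mathbf s$ majorizes $\mathbf r$ if the two have the same sum and $\sum_{j\leq l}r_j\leq\sum_{j\leq l}s_j$ for every $l$.
\end{definition}

The spectrum of a separable state is majorized by that of its marginal. We need this result in the following form.

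\begin{theorem}[\citet{nielsen}]\label{thm:nk}
Let $X$ be a bounded random vector and $Y$ a random unit vector in finite-dimensional Euclidean spaces, with any joint distribution. Then the eigenvalues of $\cov(X)$ majorize those of $\cov(X\otimes Y)$.
\end{theorem}

\section{Kronecker Pairwise Kernels}

Let $k$ be a base kernel on $\pointspace$ with feature map $\phi$, and let $\mu$ be a distribution on $\pointspace^2$.

\begin{definition}[Kronecker kernel and its two forms]
The Kronecker kernel of $k$ is $K(v,v',\overline v,\overline v')=k(v,\overline v)k(v',\overline v')$. Its symmetric and anti-symmetric forms are
\begin{align*}
K^S(v,v',\overline v,\overline v')&=\tfrac12\big(k(v,\overline v)k(v',\overline v')+k(v,\overline v')k(v',\overline v)\big)\;,\\
K^A(v,v',\overline v,\overline v')&=\tfrac12\big(k(v,\overline v)k(v',\overline v')-k(v,\overline v')k(v',\overline v)\big)\;.
\end{align*}
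\end{definition}

With $u=\phi(v)$ and $u'=\phi(v')$, the feature vectors of $K$, $K^S$ and $K^A$ are
\[
u\otimes u',\qquad M=\tfrac12(u\otimes u'+u'\otimes u),\qquad N=\tfrac12(u\otimes u'-u'\otimes u)\;.
\]
We have $K=K^S+K^A$. The reproducing kernel Hilbert spaces $\hypspace(K^S)$ and $\hypspace(K^A)$ consist of the symmetric and the anti-symmetric functions in $\hypspace(K)$, with the same norm. We call $\mu$ symmetric if it is invariant under exchanging the two objects. In that case $\koper_{K^S}$ and $\koper_{K^A}$ have orthogonal ranges, so the nonzero spectrum of $\koper_K$ is the union of theirs.

The kernel $K^A$ vanishes on all pairs $(v,v)$, however complex $K$ is on them. Any bound on the gain from anti-symmetrization therefore needs a condition such as the following.

\begin{definition}[Separated pairs]
For $0<\delta\leq1$, the pairs are $\delta$-separated if $k(v,v')^2\leq(1-\delta)k(v,v)k(v',v')$ almost surely. If this holds with $\delta=1$, the pairs are called orthogonal.
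\end{definition}

Our extremal examples come from two constructions. Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2$, and let $\operatorname{diag}(s_a)$ denote $\sum_{a\geq1}s_aE_a\otimes E_a$, where $E_a=e_a\otimes e_a$.

\begin{lemma}\label{lem:examples}
Let $\pi_{ab}=\pi_{ba}\geq0$ for $a,b\geq1$. Each of the following is realized by a base kernel on $[0,1]$ and a symmetric measure $\mu$ with a density.
\begin{enumerate}
\item[(S)] If $t_a>0$ and the numbers $s_a=\pi_{aa}+\sum_{b\neq a}\pi_{ab}t_b^2/t_a^2$ are summable, then $\operatorname{diag}(\pi_{aa})\preceq\cov(M)\preceq\operatorname{diag}(s_a)$, and $\cov(N)$ has the eigenvalues $\pi_{ab}$, $a<b$.
\item[(A)] If the $\pi_{ab}$ are summable, then the pairs are orthogonal, $\cov(N)$ has the eigenvalues $2\pi_{aa}+\sum_{b\neq a}\pi_{ab}$, $a\geq1$, and the eigenvalues of $\cov(M)$ include $\pi_{ab}/2$, $a<b$.
\end{enumerate}
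In both cases all other eigenvalues of $\cov(N)$ are zero.
\end{lemma}

\begin{proof}
Consider a countable list of pairs of vectors $(u_i,u_i')$ with $\|u_i\|=\|u_i'\|$ and weights $p_i\geq0$ such that $\sum_ip_i\|u_i\|^4<\infty$. Choose probabilities $q_i>0$ with $p_i\|u_i\|^4/q_i\to0$, and disjoint closed intervals $U_1,U_1',U_2,U_2',\ldots$ descending from $1$ to $0$. Let $\phi$ equal $(p_i/q_i)^{1/4}u_i$ on $U_i$ and $(p_i/q_i)^{1/4}u_i'$ on $U_i'$, let it be affine in the gaps, and put $\phi(0)=0$. Then $\phi$ is continuous. Spreading the mass $q_i/2$ uniformly over each of $U_i\times U_i'$ and $U_i'\times U_i$ gives $\cov(M)=\sum_ip_iM_i\otimes M_i$ and $\cov(N)=\sum_ip_iN_i\otimes N_i$. It remains to specify the lists.

For (S), take $u=u'=e_a$ with weight $\pi_{aa}$. For $a<b$, take $u,u'=\sqrt{t_b/t_a}\,e_a\pm\sqrt{t_a/t_b}\,e_b$ with weight $\pi_{ab}/2$. The latter pair has
\[
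M=\frac{t_b}{t_a}E_a-\frac{t_a}{t_b}E_b,\qquad N=e_b\otimes e_a-e_a\otimes e_b\;.
\]
The claims follow from $(X-Y)\otimes(X-Y)\preceq2X\otimes X+2Y\otimes Y$.

For (A), take $u,u'=e_0\pm z$, so that $M=E_0-z\otimes z$ and $N=z\otimes e_0-e_0\otimes z$. Use $z=e_a$ with weight $\pi_{aa}$, and for $a<b$ use each of the vectors $z=(e_a\pm e_b)/\sqrt2$ with weight $\pi_{ab}/2$. The cross terms cancel between the two signs. Hence $e_a\otimes e_0-e_0\otimes e_a$ and $e_a\otimes e_b+e_b\otimes e_a$ are eigenvectors of $\cov(N)$ and $\cov(M)$, respectively, with the stated eigenvalues.
\end{proof}

\subsection{Spectral Analysis of Kronecker Kernels}

Our main tool says that the eigenvalues of $K^A$ are controlled by unordered pairs of eigenvalues of $K^S$.

\begin{theorem}\label{thm:compare}
Let $0<w_1\leq w_2\leq\cdots$, and let $\omega_j$ be the $j$th smallest of the products $w_aw_b$, $a\leq b$, counted with multiplicity. For every base kernel and every $\mu$,
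\begin{equation}\label{eq:compare}
\sum_{j\geq1}\omega_j\lambda_j^{K^A}\leq\sqrt3\sum_{a\geq1}w_a^2\lambda_a^{K^S}\;.
\end{equation}
\end{theorem}
\noindent The proof is given in Section~\ref{sec:compare}.

For instance, suppose that $\koper_{K^S}$ has rank $m$. Letting $w_a\to\infty$ for $a>m$ shows that $\koper_{K^A}$ has rank at most $\binom{m+1}2$.

Graphs give an instructive special case. In construction (S), take $t_a=1$, put $\pi_{ab}=2$ on the edges of a finite simple graph, and put $\pi_{ab}=0$ elsewhere. The pairs are orthogonal, $\cov(M)$ is the Laplacian of the graph, and $\cov(N)$ has one eigenvalue $2$ for each edge. Brouwer's inequality states that the $m$ largest Laplacian eigenvalues sum to at most the number of edges plus $\binom{m+1}2$. \citet{lew} proved it up to an error $O(m^{3/2})$, and \citet{kothari} proved it exactly. The next result shows that its asymptotic form needs no underlying graph. In particular, the operators $M$ of different pairs need not commute.

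\begin{theorem}\label{thm:brouwer}
If the pairs are orthogonal, then for every $m\geq1$,
\[
\sum_{a\leq m}\lambda_a^{K^S}\leq\frac12\tr(\koper_{K^S})+\frac12\lambda_1^{K^A}\min\left\{m(m+1),\ \binom{m+1}2+3m^{5/3}\right\}\;.
\]
\end{theorem}
\noindent The proof is given in Section~\ref{sec:brouwer}.

\begin{remark}
The complete graph on $m+1$ vertices shows that the term $\binom{m+1}2$ cannot be lowered. We do not know whether the error term can be removed. Nor do we know the best constant in (\ref{eq:compare}), which lies in $[1,\sqrt3]$. The value $1$ would imply Brouwer's inequality, by taking $w_a=1$ for $a\leq m$ and $w_a=1+s$ for $a>m$, with $s\to0$. The results below do not depend on these two questions.
\end{remark}

\section{Error Bounds}

We first solve the extremal problem for the effective dimension and then turn to the regression error.

\subsection{Effective Dimension}

\begin{definition}[Effective dimension]
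For a nonnegative summable sequence $\sigma$ and $\lambda>0$, let $D(\sigma,\lambda)=\sum_a\sigma_a/(\sigma_a+\lambda)$. The effective dimension $D(L,\mu,\lambda)$ of a kernel $L$ is this quantity for $\sigma_a=\lambda_a^L$.
\end{definition}

Since $\koper_K=\koper_{K^S}+\koper_{K^A}$ and inversion reverses the operator order,
\begin{equation}\label{eq:subadd}
D(K,\mu,\lambda)\leq D(K^S,\mu,\lambda)+D(K^A,\mu,\lambda)\;,
\end{equation}
with equality for symmetric $\mu$. From now on, $\sigma$ is a positive, nonincreasing and summable sequence.

\begin{theorem}\label{thm:sym}
Let $D_S^*(\sigma,\lambda)$ be the supremum of $D(K,\mu,\lambda)$ over all base kernels and measures with $\lambda_a^{K^S}\leq\sigma_a$ for every $a$. Define
\[
\Psi_S(\sigma,\lambda)=\inf_{0<t_1\leq t_2\leq\cdots}\bigg\{\sum_{a\leq b}(1-t_at_b)_+^2+\frac1\lambda\sum_a\sigma_at_a^4\bigg\}\;.
\]
Then
\begin{equation}\label{eq:sym}
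\Psi_S(\sigma,2\lambda)\leq D_S^*(\sigma,\lambda)\leq\Psi_S(\sigma,\lambda/\sqrt3)+D(\sigma,\lambda)\;.
\end{equation}
In particular, $\frac12\Psi_S(\sigma,\lambda)\leq D_S^*(\sigma,\lambda)\leq(1+\sqrt3)\Psi_S(\sigma,\lambda)$.
\end{theorem}
\noindent The proof is given in Section~\ref{sec:sym}.

\begin{theorem}\label{thm:asym}
Let $D_A^*(\sigma,\lambda,\delta)$ be the supremum of $D(K,\mu,\lambda)$ over all base kernels and measures with $\delta$-separated pairs and $\lambda_a^{K^A}\leq\sigma_a$ for every $a$. Define
\[
\Psi_A(\sigma,\lambda)=\min_{m=0,1,\ldots}\bigg\{m^2+\frac1\lambda\sum_{a>m}\sigma_a\bigg\}\;.
\]
Then $\frac1{18}\Psi_A(\sigma,\lambda)\leq D_A^*(\sigma,\lambda,\delta)\leq\frac{64}\delta\Psi_A(\sigma,\lambda)$.
\end{theorem}
\noindent The proof is given in Section~\ref{sec:asym}.

The extremal functions can be evaluated for the usual types of eigenvalue decay.

\begin{corollary}\label{cor:decay}
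The following hold as $\lambda\to0$.
\begin{enumerate}
\item[(i)] Let $\sigma_a=a^{-\beta}$ with $\beta>1$, so that $D(\sigma,\lambda)\asymp\lambda^{-1/\beta}$. For fixed $\delta$,
\[
D_S^*(\sigma,\lambda)\asymp\lambda^{-2/(\beta+1)}\log(1/\lambda),\qquad D_A^*(\sigma,\lambda,\delta)\asymp\lambda^{-2/(\beta+1)}\;.
\]
\item[(ii)] Let $\sigma_a=\exp(-ca^{1/d})$ with $c>0$ and a positive integer $d$. Then
\[
\frac{D_S^*(\sigma,\lambda)}{D(\sigma,\lambda)^2}\longrightarrow\frac{4^d}{2\binom{2d}d}\;.
\]
For geometric decay, that is $d=1$, the limit is exactly $1$.
\end{enumerate}
\end{corollary}
\noindent The proof is given in Section~\ref{sec:decay}.

\subsection{Learning Rates}

Suppose that we observe $n$ independent pairs $x_i$ drawn from $\mu$ and outputs $y_i=f(x_i)+\varepsilon_i$, with independent standard Gaussian noise. The minimax error of a kernel $L$ is
\[
R_n(L)=\inf_{\hat f}\ \sup_{\|f\|_{\hypspace(L)}\leq1}\E\|\hat f-f\|_{L^2(\mu)}^2\;.
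\]
Passing from $R_n(K)$ to $R_n(K^S)$ or $R_n(K^A)$ amounts to telling the learner that $f$ is symmetric or anti-symmetric. The next theorem gives the largest benefit that this knowledge can bring.

\begin{theorem}\label{thm:rates}
Let $1/2<\alpha<1$ and $\gamma=1/(3-2\alpha)$, so that $\gamma<\alpha$.
\begin{enumerate}
\item[(i)] If $R_n(K^S)=O(n^{-\alpha})$, then $R_n(K)=O\big((n/\log n)^{-\gamma}\big)$.
\item[(ii)] If $R_n(K^A)=O(n^{-\alpha})$ and the pairs are $\delta$-separated for some $\delta>0$, then $R_n(K)=O(n^{-\gamma})$.
\item[(iii)] There is an example with $R_n(K^S)\asymp n^{-\alpha}$ and $R_n(K)\asymp n^{-\gamma}$. There is also one with orthogonal pairs, $R_n(K^A)\asymp n^{-\alpha}$ and $R_n(K)\asymp n^{-\gamma}$.
\item[(iv)] There is an example satisfying the hypothesis of (i) for which
\[
\limsup_{n\to\infty}\,(n/\log n)^{\gamma}R_n(K)>0\;.
\]
\end{enumerate}
In all these examples $\pointspace=[0,1]$, and $\mu$ is symmetric and has a density.
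\end{theorem}
\noindent The proof is given in Section~\ref{sec:rates}.

For example, symmetry can improve the rate $n^{-2/3}$ to $n^{-3/4}$, but to no higher power of $1/n$.

\begin{remark}
The extremal exponents also occur for the Gaussian base kernel $\exp(-\|v-\overline v\|^2/2)$ on a compact subset of $\ell^2$. Give the pair $(s_je_j,-s_je_j)$ a probability $p_j\asymp1/(j\log^2(j+1))$, where $s_j^4=j^{-\beta}/p_j$ and $\beta>1$. Between the $i$th and $j$th pairs, $K^S$ and $K^A$ equal $e^{-s_i^2-s_j^2}$ times $\cosh(2s_j^2\mathbf 1_{i=j})$ and $\sinh(2s_j^2\mathbf 1_{i=j})$, respectively. Thus $\koper_{K^A}$ is diagonal, and $\koper_{K^S}$ is diagonal plus a positive operator of rank one. This gives $\lambda_j^{K^S}\asymp j^{-\beta}$ and $\lambda_j^{K^A}\asymp j^{-(\beta+1)/2}/\log(j+1)$.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:compare}

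Let $\Sym$ and $\Asym$ be the spaces of symmetric and anti-symmetric Hilbert--Schmidt operators on the feature space of $k$. For $X,Y\in\Sym$, define an operator on $\Asym$ by
\[
(X\wedge Y)Z=\tfrac12(XZY+YZX)\;,
\]
and let $\mathbf J$ be the linear map with $\mathbf J(X\otimes Y)=X\wedge Y$. Up to normalization, this is the classical Kulkarni--Nomizu product. In the orthonormal basis $(e_i\otimes e_j-e_j\otimes e_i)/\sqrt2$, $i<j$, of $\Asym$, the matrix of $X\wedge X$ consists of the $2\times2$ minors of $X$.

\begin{lemma}\label{lem:wedge}
The following hold.
\begin{enumerate}
\item[(i)] $M\wedge M=-\frac12N\otimes N$ for every pair.
\item[(ii)] $\|\mathbf JR\|^2\leq\frac34\|R\|^2$ for every symmetric tensor $R\in\Sym\otimes\Sym$.
\item[(iii)] $\|X\wedge Y\|^2=\frac14\big(\|X\|^2\|Y\|^2+\langle X,Y\rangle^2\big)-\frac12\|XY\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $Z\in\Asym$ we have $\langle u,Zu\rangle=\langle u',Zu'\rangle=0$. Expanding the product gives $MZM=-\frac12\langle u,Zu'\rangle N=-\frac12\langle N,Z\rangle N$.

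(ii) Consider the three arrays $R^1=(R_{ij,rs})$, $R^2=(R_{ir,js})$ and $R^3=(R_{is,jr})$, each indexed by $(i,j,r,s)$. Each has norm $\|R\|$. Permuting $j,r,s$ permutes the arrays, so their pairwise distances are equal. Therefore
\[
3\|R^2-R^3\|^2=9\|R\|^2-\|R^1+R^2+R^3\|^2\leq9\|R\|^2\;.
\]
The description by minors gives $\|\mathbf JR\|^2=\frac14\|R^2-R^3\|^2$, and the claim follows.

(iii) View $\mathbf Q=\frac12(X\otimes Y+Y\otimes X)$ as an operator on the tensor square of the feature space. It commutes with the flip $\mathbf F$, and its restriction to $\Asym$ is $X\wedge Y$. Hence $\|X\wedge Y\|^2=\frac12\tr(\mathbf Q^2)-\frac12\tr(\mathbf F\mathbf Q^2)$. Now expand, using $\tr(\mathbf F(U\otimes V))=\tr(UV)$.
\end{proof}

\begin{proof}[Proof of the theorem]
We may assume that the feature space has finite dimension, at least two. Indeed, projecting $\phi$ onto its first $d$ coordinates compresses $\cov(M)$ and $\cov(N)$. The eigenvalues of the former do not increase, and those of the latter converge to $\lambda_j^{K^A}$ as $d\to\infty$. Fatou's lemma then gives the general case.

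Let $B_1,B_2,\ldots$ be an orthonormal basis of $\Sym$ with $\cov(M)B_a=\lambda_a^{K^S}B_a$, and define $\mathbf WB_a=w_aB_a$. On the symmetric tensors in $\Sym\otimes\Sym$, the operator $\mathbf W^{-1}\otimes\mathbf W^{-1}$ has the eigenvalues $1/(w_aw_b)$, $a\leq b\leq\dim\Sym$. Let $\mathbf G$ be the restriction of $\mathbf J(\mathbf W^{-1}\otimes\mathbf W^{-1})$ to these tensors. By Lemma~\ref{lem:wedge}(ii), its $j$th singular value is at most $\sqrt3/(2\omega_j)$. Let $C_1,C_2,\ldots$ be the corresponding left singular vectors, forming an orthonormal basis of its range.

By Lemma~\ref{lem:wedge}(i), $N\otimes N=-2\mathbf G(\mathbf WM\otimes\mathbf WM)$. Consequently
\[
\sum_j\langle C_j,N\otimes N\rangle^2=\|N\|^4,\qquad\sum_j\omega_j^2\langle C_j,N\otimes N\rangle^2\leq3\|\mathbf WM\|^4\;.
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:pointwise}
\sum_j\omega_j\langle C_j,N\otimes N\rangle^2\leq\sqrt3\,\|\mathbf WM\|^2\|N\|^2\;.
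\end{equation}
Let $Z=N/\|N\|$, with $Z$ an arbitrary fixed unit vector when $N=0$. Put $r_j=\E\langle C_j,N\otimes Z\rangle^2$, and $r_j=0$ beyond the rank of $\mathbf G$. Dividing (\ref{eq:pointwise}) by $\|N\|^2$ and taking expectations, we get
\[
\sum_j\omega_jr_j\leq\sqrt3\,\E\|\mathbf WM\|^2=\sqrt3\sum_aw_a^2\lambda_a^{K^S}\;.
\]
The $r_j$ are diagonal entries of $\cov(N\otimes Z)$, and their sum is $\E\|N\|^2=\sum_j\lambda_j^{K^A}$. Ky Fan's maximum principle and Theorem~\ref{thm:nk} give $\sum_{j\leq l}r_j\leq\sum_{j\leq l}\lambda_j^{K^A}$ for every $l$. Since $\omega_j$ is nondecreasing, summation by parts shows that $\sum_j\omega_j\lambda_j^{K^A}\leq\sum_j\omega_jr_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:brouwer}}\label{sec:brouwer}

\begin{proof}
Like \citet{kothari}, we fix the leading eigenspace and bound the contribution of each pair. For orthogonal pairs $\|M\|=\|N\|$, so we may assume $\lambda_1^{K^A}>0$ and discard the pairs with $N=0$. For the remaining ones, the vectors $\xi,\eta=(u/\|u\|\pm u'/\|u'\|)/\sqrt2$ are orthonormal, and
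\[
M=\frac{\|N\|}{\sqrt2}(\xi\otimes\xi-\eta\otimes\eta),\qquad Z:=\frac N{\|N\|}=\frac{\eta\otimes\xi-\xi\otimes\eta}{\sqrt2}\;.
\]
For $X\in\Sym$, the number $\langle Z,(X\wedge X)Z\rangle$ is the determinant of the compression of $X$ to the plane spanned by $\xi$ and $\eta$.

Let $\mathbf P$ project onto the span of $m$ leading orthonormal eigenvectors $B_1,\ldots,B_m\in\Sym$ of $\cov(M)$. Put $h=\|\mathbf P(\xi\otimes\xi-\eta\otimes\eta)\|^2-1$, so that $h\leq1$, and let $d\nu=\|N\|^2d\mu/\lambda_1^{K^A}$. Then
\begin{equation}\label{eq:excess}
\sum_{a\leq m}\lambda_a^{K^S}-\frac12\tr(\koper_{K^S})=\frac12\lambda_1^{K^A}\int h\,d\nu\;.
\end{equation}
Since $\int Z\otimes Z\,d\nu\preceq\mathbf I$, every Hilbert--Schmidt operator $C$ on $\Asym$ satisfies
\[
\int\langle Z,CZ\rangle^2d\nu\leq\int\|CZ\|^2d\nu\leq\|C\|^2\;.
\]
Let $\mathcal V$ be the span of the operators $B_a\wedge B_b$, $a\leq b\leq m$. Let $\ell$ be the squared norm of the projection of $Z\otimes Z$ onto $\mathcal V$, and let $\kappa=\sum_{a\leq m}\langle Z,(B_a\wedge B_a)Z\rangle$. We apply the last display to an orthonormal basis of $\mathcal V$, and to $\mathbf J(\sum_aB_a\otimes B_a)$ together with Lemma~\ref{lem:wedge}(ii). This gives
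\begin{equation}\label{eq:budgets}
\int\ell\,d\nu\leq\binom{m+1}2,\qquad\int4\kappa^2d\nu\leq3m\;.
\end{equation}
We now prove two pointwise bounds on $h$.

\emph{First bound: $\ell\geq h/(1+h)$ whenever $h>0$.} Let $B$ be $\mathbf P(\xi\otimes\xi-\eta\otimes\eta)$ normalized to unit norm. Let $x\geq y$ be the eigenvalues of its compression to the plane of $\xi,\eta$, and put $g=-xy$ and $\rho=1-x^2-y^2\geq0$. We have $\sqrt{1+h}=\langle\xi,B\xi\rangle-\langle\eta,B\eta\rangle\leq x-y$. Thus $h\leq2g-\rho$, and in particular $g>0$. Since $\tr(B^4)\geq x^4+y^4$, Lemma~\ref{lem:wedge}(iii) gives
\[
\|B\wedge B\|^2\leq\tfrac12(1-x^4-y^4)\leq g^2+\rho\leq g^2+2g-h\;.
\]
Also $B\wedge B\in\mathcal V$ and $\langle Z,(B\wedge B)Z\rangle=-g$. Hence
\[
\ell\geq\frac{g^2}{g^2+2g-h}\geq\frac h{1+h}\;,
\]
where the last inequality is equivalent to $(g-h)^2\geq0$.

\emph{Second bound: $\ell\geq h+2\kappa$.} Let $G$ be the Gram matrix of
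\[
X=\mathbf P(\xi\otimes\xi),\qquad Y=\mathbf P(\eta\otimes\eta),\qquad\mathbf P(\xi\otimes\eta+\eta\otimes\xi)/\sqrt2\;.
\]
These are projections of orthonormal vectors, so $0\preceq G\preceq\mathbf I$. We have $h=G_{11}+G_{22}-2G_{12}-1$ and $2\kappa=2G_{12}-G_{33}$. Put $C=2X\wedge Y\in\mathcal V$ and $s=G_{11}G_{22}+G_{12}^2$. Polarizing the determinant gives $\langle Z,CZ\rangle=s-G_{13}G_{23}$, and Lemma~\ref{lem:wedge}(iii) gives $\|C\|^2\leq s$. Moreover, $2G_{13}G_{23}\leq(G^2)_{33}\leq G_{33}$ and $(1-G_{11})(1-G_{22})\geq0$. Therefore
\[
\ell\geq2\langle Z,CZ\rangle-\|C\|^2\geq s-G_{33}\geq G_{11}+G_{22}-1-G_{33}=h+2\kappa\;.
\]

The first bound implies $h_+\leq2\ell$, so $\int h_+d\nu\leq m(m+1)\leq2m^2$. The two bounds together imply
\[
h-\ell\leq\min\{h_+^2,2|\kappa|\}\leq h_+^{2/3}(4\kappa^2)^{1/3}\;.
\]
By H\"older's inequality and (\ref{eq:budgets}),
\[
\int h\,d\nu\leq\binom{m+1}2+(2m^2)^{2/3}(3m)^{1/3}\leq\binom{m+1}2+3m^{5/3}\;.
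\]
Substituting the two integral estimates into (\ref{eq:excess}) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}\label{sec:sym}

\begin{proof}
We use the elementary identity
\begin{equation}\label{eq:variational}
\frac s{s+\lambda}=\min_{z\geq0}\Big\{(1-z)_+^2+\frac{sz^2}\lambda\Big\},\qquad s\geq0\;.
\end{equation}
Given $0<t_1\leq t_2\leq\cdots$, apply Theorem~\ref{thm:compare} with $w_a=t_a^2$. Taking $s=\lambda_j^{K^A}$ and $z=\sqrt{\omega_j}$ in (\ref{eq:variational}) and summing over $j$, we obtain
\[
D(K^A,\mu,\lambda)\leq\sum_{a\leq b}(1-t_at_b)_+^2+\frac{\sqrt3}\lambda\sum_a\sigma_at_a^4\;.
\]
Together with (\ref{eq:subadd}), this proves the upper bound in (\ref{eq:sym}).

For the lower bound, fix $m$ and consider the continuously differentiable function
\[
F_m(t)=\sum_{a\leq b\leq m}(1-t_at_b)_+^2+\frac1{2\lambda}\sum_{a\leq m}\sigma_at_a^4,\qquad t\in[0,\infty)^m\;.
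\]
It is coercive and so has a minimizer $t$. We may take $t$ nondecreasing, because sorting preserves the first sum and does not increase the second. A small constant vector does better than $0$, so some $t_b$ is positive. If $t_a$ were zero, we would have $\partial F_m/\partial t_a\leq-2t_b<0$. Thus all coordinates are positive and the gradient vanishes.

Put $z_{ab}=t_at_b$ and $\pi_{ab}=\lambda(1-z_{ab})_+/z_{ab}$ for $a,b\leq m$, with $\pi_{ab}=0$ otherwise. The equation $t_a\,\partial F_m/\partial t_a=0$ reads
\begin{equation}\label{eq:stationary}
\sigma_at_a^4=2\pi_{aa}t_a^4+\sum_{b\leq m,\ b\neq a}\pi_{ab}t_a^2t_b^2\;.
\end{equation}
Summing over $a$ gives $\sum_{a\leq m}\sigma_at_a^4=2\lambda\sum_{a\leq b\leq m}z_{ab}(1-z_{ab})_+$, and hence
\[
\min F_m=\sum_{a\leq b\leq m}(1-z_{ab})_+=\sum_{a\leq b}\frac{\pi_{ab}}{\pi_{ab}+\lambda}\;.
\]
Now use construction (S) of Lemma~\ref{lem:examples}. By (\ref{eq:stationary}) we have $s_a\leq\sigma_a$, so the example is admissible. Its measure is symmetric, so equality holds in (\ref{eq:subadd}). In the last sum, the terms with $a<b$ add up to $D(K^A,\mu,\lambda)$, and those with $a=b$ add up to at most $D(K^S,\mu,\lambda)$. Thus $D_S^*(\sigma,\lambda)\geq\min F_m$.

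Testing with $t_a=1$ shows that $\min F_m\leq\sum_a\sigma_a/(2\lambda)$. Each coordinate of the minimizers is therefore bounded uniformly in $m$, and a subsequence converges coordinatewise to a nondecreasing sequence. By Fatou's lemma, the objective defining $\Psi_S(\sigma,2\lambda)$ is at most $\sup_m\min F_m$ at this sequence. In particular it is finite, which forces the first coordinate to be positive. This proves the lower bound in (\ref{eq:sym}).

Finally, $\Psi_S(\sigma,\lambda/c)\leq c\,\Psi_S(\sigma,\lambda)$ for $c\geq1$. Keeping only the terms with $a=b$ and using (\ref{eq:variational}) gives $D(\sigma,\lambda)\leq\Psi_S(\sigma,\lambda)$. These two facts yield the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{sec:asym}

\begin{proof}
Consider the operator $\mathbf R=\E[NN^\top]$ on the feature space of $k$. Since $N$ has rank at most two, every Hilbert--Schmidt operator $Z$ satisfies
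\[
\langle N,Z\rangle^2=\tr(N^\top Z)^2\leq2\|N^\top Z\|^2=2\langle Z,NN^\top Z\rangle\;.
\]
Thus $\cov(N)\preceq2\,\mathbf R\otimes\mathbf I$. This is the criterion of \citet{terhal} for states of Schmidt number two. For every $\theta>0$, it gives
\begin{align}
\tr\big(\mathbf R(\mathbf R+\theta\mathbf I)^{-1}\big)&=\E\big\langle N,(\mathbf R\otimes\mathbf I+\theta\mathbf I)^{-1}N\big\rangle\nonumber\\
&\leq\E\big\langle N,(\tfrac12\cov(N)+\theta\mathbf I)^{-1}N\big\rangle\leq2D(\sigma,\theta)\;.\label{eq:marginal}
\end{align}
Let $\tau_m=\sum_{a>m}\sigma_a$. For $m\geq1$ choose $\theta=\tau_m/m$, so that the right side of (\ref{eq:marginal}) is at most $4m$. The projection $\Pi$ onto the eigenspaces of $\mathbf R$ with eigenvalues above $\theta$ then satisfies
\[
\operatorname{rank}\Pi\leq8m,\qquad\tr((\mathbf I-\Pi)\mathbf R)\leq8\tau_m\;.
\]
For $m=0$, the same holds with $\Pi=0$.

If $u$ and $u'$ are nonzero, let $P$ project onto their span. Then $NN^\top=\frac12\|N\|^2P$, and separation gives $\|N\|^2\geq\frac\delta2\|u\|^2\|u'\|^2$. Hence
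\[
\|u\otimes u'-\Pi u\otimes\Pi u'\|^2\leq2\|u\|^2\|u'\|^2\tr((\mathbf I-\Pi)P)\leq\frac8\delta\tr((\mathbf I-\Pi)NN^\top)\;.
\]
The left side vanishes if $u$ or $u'$ is zero. Taking expectations shows that the eigenvalues of $\koper_K$ after the first $64m^2$ sum to at most $64\tau_m/\delta$. So $D(K,\mu,\lambda)\leq64m^2+64\tau_m/(\delta\lambda)$, which proves the upper bound.

For the lower bound, let $m$ be the largest index with $\sigma_m\geq m\lambda$, or $m=0$ if there is none. Use construction (A) of Lemma~\ref{lem:examples}, with $\pi_{ab}=\sigma_b/(2m+2)$ for $a\leq b\leq a+m$ and $\pi_{ab}=0$ for $b>a+m$. Since $\sigma$ is nonincreasing, $2\pi_{aa}+\sum_{b\neq a}\pi_{ab}\leq\sigma_a$, so the example is admissible. We count the terms $a=b$ in $\cov(N)$ and the terms $a<b$ in $\cov(M)$, and obtain
\[
D(K,\mu,\lambda)\geq\sum_{a\leq b}\frac{\pi_{ab}/2}{\pi_{ab}/2+\lambda}\;.
\]
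For $b\leq m$ we have $\pi_{ab}/2\geq\lambda/8$, and these terms contribute at least $m^2/18$. Each $b>m$ gives $m+1$ nonzero terms with $\pi_{ab}/2<\lambda/4$, which contribute at least $\sigma_b/(5\lambda)$ together. The total is at least $\Psi_A(\sigma,\lambda)/18$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:decay}}\label{sec:decay}

\begin{proof}
(i) Put $r=\lambda^{-1/(\beta+1)}$. Balancing $m^2$ against $\lambda^{-1}m^{1-\beta}$ gives $\Psi_A(\sigma,\lambda)\asymp r^2$.

To bound $\Psi_S$ from above, take $t_a=(\min\{a,r^2\}/r)^{(\beta-1)/4}$. Then $t_at_b<1$ only if $ab<r^2$, which holds for $O(r^2\log r)$ pairs. The second term of the objective is
\[
r^2\bigg(\sum_{a\leq r^2}\frac1a+r^{2(\beta-1)}\sum_{a>r^2}a^{-\beta}\bigg)=O(r^2\log r)\;.
\]

For the lower bound, let $t$ be any admissible sequence. Write $I_i=\{2^i,\ldots,2^{i+1}-1\}$, $x_i=t_{2^{i+1}}$ and $l=\lfloor\log_2r^2\rfloor$. Fix $0\leq i<l/2$ and put $j=l-i$. If $x_ix_j\leq1/2$, the pairs in $I_i\times I_j$ contribute at least $2^l/4$ to the first sum. Otherwise, the indices in $I_{i+1}\cup I_{j+1}$ contribute to the second term at least
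\[
\frac{c_\beta}\lambda\big(2^{i(1-\beta)}x_i^4+2^{j(1-\beta)}x_j^4\big)\geq\frac{c_\beta}{2\lambda}2^{l(1-\beta)/2}\geq\frac{c_\beta}2r^2\;,
\]
where $c_\beta>0$ depends only on $\beta$. Different values of $i$ use disjoint sets of terms. Thus $\Psi_S(\sigma,\lambda)\asymp r^2\log r$, and Theorems~\ref{thm:sym} and~\ref{thm:asym} give the claim.

(ii) Put $h_a=ca^{1/d}$ and $\Lambda=\log(1/\lambda)$. Then $D(\sigma,\lambda)\sim(\Lambda/c)^d$. Let $Q(x)$ count the pairs $a\leq b$ with $h_a+h_b<x$. Comparison with an integral gives
\[
Q(x)\sim\frac{(x/c)^{2d}}{2\binom{2d}d}\;.
\]
For $t_a=\exp\big((\min\{h_a,2\Lambda\}-\Lambda)/4\big)$, the first sum of the objective is at most $Q(2\Lambda)$. The second term is $\sum_ae^{-(h_a-2\Lambda)_+}=O(\Lambda^d)$.

Conversely, suppose that the objective at $t$ is at most $C\Lambda^{2d}$. Then $t_a^4\leq C\Lambda^{2d}e^{h_a-\Lambda}$ for all $a$. For fixed $\epsilon>0$, it follows that $t_at_b\to0$ uniformly over the pairs with $h_a+h_b<(2-\epsilon)\Lambda$. So the objective is at least $(1-o(1))Q((2-\epsilon)\Lambda)$. Hence $\Psi_S(\sigma,\lambda)\sim Q(2\Lambda)$. This asymptotic is unchanged when $\lambda$ is multiplied by a constant, and $D(\sigma,\lambda)$ is of lower order. The claim now follows from (\ref{eq:sym}).
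\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

\begin{proof}
We first recall the standard relation between eigenvalues and the minimax error. There is an absolute constant $c>0$ such that, for every kernel $L$ and all $j,n\geq1$,
\begin{equation}\label{eq:minimax}
c\min\{\lambda_j^L,j/n\}\leq R_n(L)\leq\lambda_{j+1}^L+\big(1+\max_xL(x,x)\big)\frac jn\;.
\end{equation}
To see this, let $\psi_i$ be orthonormal eigenfunctions of $\koper_L$ with nonzero eigenvalues. In $L^2(\mu)$, the unit ball of $\hypspace(L)$ is the set of functions $\sum_i\theta_i\psi_i$ with $\sum_i\theta_i^2/\lambda_i^L\leq1$. Estimating the first $j$ coefficients by the sample means of $y\psi_i(x)$, and the others by zero, gives the upper bound. For the lower bound, consider the $2^j$ functions $\theta\sum_{i\leq j}\pm\psi_i$ with $\theta^2=\min\{\lambda_j^L/j,1/n\}$. They lie in the unit ball. If two of them differ in one sign, the Kullback--Leibler divergence between their sample distributions is $2n\theta^2\leq2$. By Assouad's lemma \citep[Theorem~2.12]{tsybakov}, any estimator gets at least $cj$ signs wrong in expectation for one of these functions. Each wrong sign costs at least $\theta^2$.

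Put $\beta=\alpha/(1-\alpha)>1$. Then $\alpha=\beta/(\beta+1)$ and $\gamma=(\beta+1)/(\beta+3)$.

(i) and (ii). Suppose that $R_n(L)=O(n^{-\alpha})$. In (\ref{eq:minimax}) take $n=\lfloor(\epsilon j)^{1/(1-\alpha)}\rfloor$ with a small fixed $\epsilon>0$. For large $j$ we have $cj/n>R_n(L)$, and therefore $\lambda_j^L=O(j^{-\beta})$. A constant factor in this bound only rescales $\lambda$ in Corollary~\ref{cor:decay}. At most $2D(K,\mu,\lambda)$ eigenvalues of $\koper_K$ exceed $\lambda$, so (\ref{eq:minimax}) also gives
\[
R_n(K)=O\Big(\lambda+\frac{1+D(K,\mu,\lambda)}n\Big)\;.
\]
Now apply Corollary~\ref{cor:decay}(i), with $\lambda=(n/\log n)^{-\gamma}$ if $L=K^S$ and with $\lambda=n^{-\gamma}$ if $L=K^A$.

(iii) Let $I_i$ be the dyadic blocks of Section~\ref{sec:decay}. For $a\in I_i$, put $\pi_{aa}=2^{-i\beta}$ and $\pi_{ab}=2^{-i(\beta+1)}$ for all other $b\in I_i$. Let the remaining $\pi_{ab}$ vanish. Construction (S) with $t_a=1$ gives $\lambda_j^{K^S}\asymp j^{-\beta}$ and $\lambda_j^K\asymp j^{-(\beta+1)/2}$, and the two rates follow from (\ref{eq:minimax}). Construction (A) gives $\lambda_j^{K^A}\asymp j^{-\beta}$ and a lower bound of order $j^{-(\beta+1)/2}$ on $\lambda_j^K$. Its rates follow from (\ref{eq:minimax}) and part (ii).

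(iv) Use construction (S) with $t_a=2^{i(\beta-1)/4}$ for $a\in I_i$. For each power of two $l$ and each integer $i$ with $l/3<i<l/2$, put $\pi_{ab}=\pi_{ba}=2^{-l(\beta+1)/2}$ for $(a,b)\in I_i\times I_{l-i}$. Let the remaining $\pi_{ab}$ vanish. The intervals $(l/3,2l/3)$ are disjoint, so each block belongs to at most one of these rectangles. If $a$ lies in a block $I_i$ that is used, then
\[
s_a=2^{l-i}\,2^{-l(\beta+1)/2}\,2^{(l-2i)(\beta-1)/2}=2^{-i\beta}\;.
\]
Hence $\lambda_j^{K^S}=O(j^{-\beta})$ and $R_n(K^S)=O(n^{-\alpha})$. For each large power of two $l$, the operator $\koper_{K^A}$ has $j\asymp l2^l$ eigenvalues equal to $2^{-l(\beta+1)/2}$. Take $n=\lfloor j2^{l(\beta+1)/2}\rfloor$. Then $n/\log n\asymp2^{l(\beta+3)/2}$, and (\ref{eq:minimax}) gives
\[
R_n(K)\geq c\,2^{-l(\beta+1)/2}\asymp(n/\log n)^{-\gamma}\;.\qedhere
\]
\end{proof}

\end{document}
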